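\documentclass[aps,prx,onecolumn,notitlepage]{revtex4-2}

\usepackage{amssymb,amsmath,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\ini}{\text{i}}
\newcommand{\fin}{\text{f}}
\newcommand{\tf}{t_{\text{f}}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Fastest connection of steady states beyond two variables:\\
three bangs in a Maxwell granular gas, and singular arcs for small steps}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
It has been argued that the fastest connection between two steady states consists of $n$ bangs, when the system has $n$ variables and one bounded control that enters linearly. We examine this rule for non-linear dynamics and $n\geq3$, with the initial and final drivings strictly between finite bounds. For the three lowest cumulants of a heated granular gas of Maxwell molecules with constant collision rate, we prove it for every inelasticity and every size of the temperature step. The optimum is unique, and it is heating-cooling-heating or cooling-heating-cooling according to the sign of the step. For larger $n$, we solve the problem for small steps in any smooth system that meets explicit generic rank conditions. The solution covers one sign of the step for $n=4$ and both signs for $n\geq5$. In these cases the rule fails: the unique optimum has two short bangs around a singular arc, with an asymptotically Legendre profile. The minimum time scales as the power $1/(2n-3)$ or $1/(2n-5)$ of the step, with an explicit prefactor independent of the bounds, while protocols with a fixed number of bangs need a time bounded away from zero. In two and three dimensions, we verify the rank conditions for each $n\geq4$ in the Maxwell gas and for a four-variable Sonine closure of hard spheres, in each case for all but finitely many values of the restitution coefficient.
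\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

After a sudden change of its driving, a dissipative system needs an infinite time to settle in the new steady state. A suitable time-dependent driving can complete the transfer in a finite time~\cite{review}. If the driving is bounded, this time has a positive minimum, and one would like to know both the minimum and the protocol that attains it.

Prados posed this problem for the non-equilibrium steady states (NESS) of a uniformly heated granular gas~\cite{prados}. He described the gas by two variables, the temperature and the excess kurtosis, and built connections made of two \emph{bangs}, i.e. two time windows in which the driving sits at one of its bounds. He also proposed a general rule: with $n$ variables and a control that enters linearly, the fastest connection has $n$ bangs. For controllable linear equations with real eigenvalues, the bound of $n$ bangs is a classical theorem~\cite{pontryagin}. For non-linear equations, the rule was supported by counting parameters.

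The two-bang structure was later proved for the granular gas in linear response~\cite{ruiz}. Bang-bang solutions have also been obtained for harmonically trapped Brownian particles~\cite{brachisto,gyrator}, and for the problem of extremising the kurtosis with the non-linear two-variable equations~\cite{rios}. Counting rules of this kind now guide the design of experiments~\cite{ibanez}. However, a Hamiltonian that is linear in the control forces a bang only where the coefficient of the control is non-zero. This coefficient may vanish over a whole interval, called a \emph{singular arc}.

Control theory gives detailed local information in low dimension. Generic time-optimal trajectories near an equilibrium are known for three variables, where singular arcs can already appear~\cite{bressan,krener,schattler}. A local bang-bang principle holds for a class of systems with two or three variables~\cite{colombo}. In arbitrary dimension, generic optimal controls are known to be smooth outside a countable set of times~\cite{boarotto}, and there are H\"older estimates for the minimum time, a subject that goes back to Petrov and Liverovskii (see Ref.~\cite{bianchini}). We are not aware of a previous determination, for generic non-linear systems of arbitrary dimension, of the optimal protocol between nearby steady states or of the exact asymptotics of its duration.

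Here we obtain three results. Throughout, the bounds on the driving are finite and the steady drivings lie strictly between them. Theorem~\ref{th:three} proves the rule for $n=3$, with uniqueness and the order of the bangs, in the inelastic Maxwell gas with constant collision rate. It involves neither a closure approximation nor a smallness assumption. Theorem~\ref{th:main} gives the optimal protocol and its duration for small steps in a general system that satisfies certain rank conditions, for one sign of the step if $n=4$ and for both signs if $n\geq5$. This protocol has three pieces whatever the value of $n$, and the middle one is singular. As the step shrinks, it beats every $n$-bang protocol by an unbounded factor. Theorem~\ref{th:rank} shows that granular gases in two and three dimensions meet the rank conditions, apart from finitely many values of the restitution coefficient. This is proved for each $n\geq4$ in the Maxwell gas, and for $n=4$ in a Sonine closure for hard spheres.

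Two ideas behind Theorem~\ref{th:main} are borrowed. Treating the temperature, instead of the driving, as the control is Goh's transformation~\cite{goh}. The sign-definite quadratic drift that then appears is the one known to obstruct small-time controllability when the linearised system is not controllable~\cite{sussmann,beauchard}. In our setting the linearised system is controllable, and the drift sets the speed of the connection instead.

The plan of the paper is the following. Section~\ref{sec:model} introduces the cumulant equations, and Sec.~\ref{sec:control} the control problem. The case of three variables is solved in Sec.~\ref{sec:three}, and that of four or more in Sec.~\ref{sec:general}. Section~\ref{sec:rank} applies the general result to granular gases, and Sec.~\ref{sec:discussion} discusses its scope. Two computations are left to the Appendices.

\section{Evolution equations}\label{sec:model}

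Our main example is the inelastic Maxwell model~\cite{bcg,bennaim}, for a homogeneous and isotropic gas of unit-mass particles in dimension $d\geq2$. Each particle collides at rate $\nu$ with a random partner of velocity $\bm v_*$, and then
\begin{equation}\label{eq:collision}
\bm v\to\bm v-p\,[(\bm v-\bm v_*)\cdot\hat{\bm n}]\,\hat{\bm n},\qquad p=\frac{1+\alpha}{2}.
\end{equation}
The unit vector $\hat{\bm n}$ is uniformly distributed, and $0\leq\alpha<1$ is the restitution coefficient. The rate $\nu$ may be a smooth positive function of the granular temperature $T=\langle v^2\rangle/d$. We choose units such that the initial temperature is $T_\ini=1$ and $\nu(1)=1$. A white-noise thermostat of intensity $\chi(t)\geq0$ adds the operator $(\chi/2)\nabla_{\bm v}^2$ to the kinetic equation.

The cumulants $c_k$ are defined by the formal power series
\begin{equation}
M(x)\equiv\langle e^{\bm k\cdot\bm v}\rangle=\exp\sum_{k\geq1}c_kx^k,\qquad x=|\bm k|^2/2 .
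\end{equation}
Thus $c_1=T$, and the excess kurtosis is $2c_2/T^2$. Let $\mu$ be the squared cosine of the angle between $\bm k$ and $\hat{\bm n}$. An overline denotes the average over $\hat{\bm n}$, for which
\begin{equation}\label{eq:mu}
\overline{\mu^k}\,\big/\,\overline{\mu^{k-1}}=\frac{2k-1}{2k+d-2}.
\end{equation}
By Eq.~\eqref{eq:collision}, a collision replaces $M(x)$ with $M(\xi x)M(\zeta x)$, where $\xi=p^2\mu$ and $\zeta=1-p(2-p)\mu$. Writing $\epsilon_k=1-\xi^k-\zeta^k$, we obtain
\begin{equation}\label{eq:hierarchy}
\sum_{k\geq1}\dot c_kx^k=\chi x+\nu\left(\overline{\Phi}-1\right),\qquad
\Phi\equiv\frac{M(\xi x)M(\zeta x)}{M(x)}=\exp\Big(-\sum_{k\geq1}\epsilon_kc_kx^k\Big).
\end{equation}
The first $n$ equations are exactly closed, for every $n$. With $\nu=1$, the first three are
\begin{equation}\label{eq:three}
\dot T=\chi-\lambda_1T,\qquad
\dot c_2=-\lambda_2c_2+\frac{B_1}{2}T^2,\qquad
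\dot c_3=-\lambda_3c_3+B_2Tc_2-\frac{B_3}{6}T^3 .
\end{equation}
The coefficients $\lambda_k=\overline{\epsilon_k}$, $B_1=\overline{\epsilon_1^2}$, $B_2=\overline{\epsilon_1\epsilon_2}$ and $B_3=\overline{\epsilon_1^3}$ are positive. In Appendix~\ref{app:ineq} we show that
\begin{equation}\label{eq:ineq}
\lambda_1+\lambda_3\leq2\lambda_2,\qquad 2\lambda_3\leq3\lambda_2,\qquad
\lambda_3-\lambda_1\geq\frac{\lambda_2}{2},\qquad B_1B_2\geq\frac35B_3\lambda_2 .
\end{equation}

The closed equations for $n$ cumulants have the form
\begin{equation}\label{eq:general}
\dot T=\chi+f_1(T,\bm c),\qquad \dot{\bm c}=\bm f(T,\bm c),\qquad \bm c\in\mathbb R^{n-1},
\end{equation}
with smooth $f_1$ and $\bm f$. In fact, any smooth system $\dot{\bm y}=\bm F_0(\bm y)+\chi\bm F_1(\bm y)$ takes this form near a point where $\bm F_1\neq0$, in coordinates that straighten $\bm F_1$. We keep calling $T$ the temperature in the general case.

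\section{The control problem}\label{sec:control}

A \emph{protocol} is a measurable function $\chi(t)$ with values in a bounded interval $[\chi_{\min},\chi_{\max}]$. Protocols that agree almost everywhere are identified. Consider two steady states $(T_\ini,\bm c_\ini)$ and $(T_\fin,\bm c_\fin)$ of Eq.~\eqref{eq:general}, with drivings
\begin{equation}\label{eq:interior}
\chi_\ini,\chi_\fin\in(\chi_{\min},\chi_{\max}).
\end{equation}
A \emph{connection} is a protocol on $[0,\tf]$ that takes the first state to the second. It is \emph{optimal} if $\tf$ is minimal. A bang is labelled H (heating) if $\chi=\chi_{\max}$, and C (cooling) if $\chi=\chi_{\min}$.

Pontryagin's Hamiltonian is $\Pi=\sigma(\chi+f_1)+\bm\psi\cdot\bm f$. A \emph{costate} along a trajectory is a non-zero solution of $\dot\sigma=-\partial_T\Pi$, $\dot{\bm\psi}=-\partial_{\bm c}\Pi$. We use three standard results~\cite{pontryagin,leemarkus}.

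\paragraph*{Filippov's theorem.} Suppose that all trajectories from the initial state with duration at most $t_0$ remain in a compact set. Then the pairs formed by their durations and their endpoints make up a compact set.

\paragraph*{Maximum principle.} An optimal connection has a costate such that, almost everywhere,
\begin{equation}\label{eq:pmp}
\chi=\chi_{\max}\ \text{ if }\sigma>0,\qquad \chi=\chi_{\min}\ \text{ if }\sigma<0 .
\end{equation}
The same holds for a protocol that maximises (minimises) the final value of one variable, when the duration and the final values of the other variables are fixed. The final momentum conjugate to that variable is then non-negative (non-positive).

\paragraph*{Linear test.} Consider a steady state whose driving is strictly between the bounds. If no costate along the constant trajectory has $\sigma\equiv0$, then every sufficiently close state can be steered to it in finite time.

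\section{Bang-bang optimal controls for three variables}\label{sec:three}

\begin{theorem}\label{th:three}
Consider Eqs.~\eqref{eq:three}, with $d\geq2$, $0\leq\alpha<1$ and $0\leq\chi_{\min}<\chi_{\max}<\infty$. Let $T_\fin\neq1$, and let $\chi_\ini=\lambda_1$ and $\chi_\fin=\lambda_1T_\fin$ satisfy Eq.~\eqref{eq:interior}. There is exactly one connection that consists of at most three bangs, and it is the unique optimal connection. It has three bangs of positive length, in the order HCH if $T_\fin>1$ and CHC if $T_\fin<1$.
\end{theorem}

The proof takes up the rest of this section. Every trajectory from the initial NESS is bounded, and satisfies $c_2>0$ and $\chi_{\min}<\lambda_1T<\chi_{\max}$. In particular, $T$ is positive, increases strictly in an H bang, and decreases strictly in a C bang.

\subsection{Number of switchings}

Define
\begin{equation}
Y=\frac{B_2c_2}{B_1T}-\frac{B_3T}{2B_1},\qquad h=\psi_2+Y\psi_3 .
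\end{equation}
Since $\dot\psi_2=\lambda_2\psi_2-B_2T\psi_3$, the costate equations become the chain
\begin{equation}\label{eq:chain}
\dot\sigma=\lambda_1\sigma-B_1Th,\qquad \dot h=\lambda_2h-\Gamma\psi_3,\qquad\dot\psi_3=\lambda_3\psi_3,
\end{equation}
with $\Gamma=B_2T-\dot Y-(\lambda_3-\lambda_2)Y$. Substituting Eqs.~\eqref{eq:three},
\begin{equation}
B_1\Gamma=\chi\left(\frac{B_2c_2}{T^2}+\frac{B_3}{2}\right)
+(2\lambda_2-\lambda_1-\lambda_3)\frac{B_2c_2}{T}
+\frac T2\left[B_1B_2-B_3(\lambda_1+\lambda_2-\lambda_3)\right].
\end{equation}
The first term is non-negative because $\chi\geq0$. By Eq.~\eqref{eq:ineq}, so is the second, and the last bracket is at least $B_3\lambda_2/10$. Hence $\Gamma>0$ along any trajectory with $T,c_2>0$.

If $\psi_3>0$, then $e^{-\lambda_2t}h$ decreases strictly. Therefore $e^{-\lambda_1t}\sigma$ first decreases strictly and then increases strictly, where either stage may be absent. A protocol obeying Eq.~\eqref{eq:pmp} is then of type HCH, if for the moment we allow empty bangs. In the same way, $\psi_3<0$ gives type CHC. If $\psi_3=0$, then $\sigma$ has at most one zero and the protocol is of both types.

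In no case does $\sigma$ vanish identically, so the linear test applies at the target NESS. The constant driving $\chi_\fin$ brings the gas arbitrarily close to that state, because Eqs.~\eqref{eq:three} are triangular. Hence a connection exists. By Filippov's theorem there is an optimal one, and by the maximum principle it has at most three bangs.

\subsection{Uniqueness and global optimality}

Two different HCH protocols of the same duration cannot end at the same $(T,c_2)$. To see this, note that their difference $\delta\chi$ changes sign at most once, and that $(d/dt)(e^{\lambda_1t}\delta T)=e^{\lambda_1t}\delta\chi$. If $\delta T$ vanishes at both ends, it has one sign in between and is not identically zero. Then
\begin{equation}
\delta c_2(\tf)=\frac{B_1}{2}\int_0^{\tf}dt\,e^{-\lambda_2(\tf-t)}\,\delta(T^2)\neq0 .
\end{equation}
The same argument applies to two CHC protocols.

Now fix an HCH protocol, and consider all protocols with the same duration and the same final $(T,c_2)$. The final value of $c_3$ attains a maximum among them. Any maximiser has a costate with $\psi_3\geq0$, so it is of type HCH and must be the protocol we fixed. Likewise, a CHC protocol is the only minimiser of $c_3$ in its class. Thus a protocol with at most three bangs is the only protocol of its duration that reaches its endpoint.

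Take a connection with at most three bangs, of duration $\tf$, and any connection of duration $\tf'\leq\tf$. Extend the latter with $\chi=\chi_\fin$ up to $\tf$. The two protocols must then coincide, and $\tf'=\tf$ because $\chi_\fin$ is not one of the bounds. This proves the first assertion of the theorem.

\subsection{Order of the bangs}

Let $\Theta=(2\lambda_2c_2/B_1)^{1/2}$ be the temperature of the NESS that has the current value of $c_2$. In that NESS, $c_3=\kappa\Theta^3$ with $\kappa=(3B_1B_2-B_3\lambda_2)/(6\lambda_2\lambda_3)>0$. Put $V=c_3-\kappa\Theta^3$. Using $\dot c_2=B_1(T^2-\Theta^2)/2$, we find
\begin{equation}
\dot V+\lambda_3V=-\Omega\,\dot c_2,\qquad
B_1\Omega=\frac{B_3}{3}T+\kappa\Theta\left(3\lambda_2-\frac{2\lambda_3\Theta}{T+\Theta}\right).
\end{equation}
Since $V$ vanishes at both ends of a connection,
\begin{equation}\label{eq:balance}
\int_0^{\tf}dt\,e^{\lambda_3t}\,\Omega\,\dot c_2=0 .
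\end{equation}

At fixed $c_2$, the function $\Omega$ is increasing and concave in $T$, and it is non-negative at $T=0$ by Eq.~\eqref{eq:ineq}. Hence $\Omega(sT)\geq s\,\Omega(T)>0$ for $0<s\leq1$. Also, $T(t')\geq e^{-\lambda_1(t'-t)}T(t)$ for $t'>t$, and $\lambda_3>\lambda_1$. It follows that, if $c_2$ takes the same value at two times, the weight $e^{\lambda_3t}\Omega$ is strictly larger at the later one.

The function $e^{\lambda_2t}\dot c_2$ vanishes at both ends, and its derivative is $B_1e^{\lambda_2t}T\dot T$. This rules out a single bang. With two bangs, $\dot c_2$ would have a strict sign in $(0,\tf)$, contradicting Eq.~\eqref{eq:balance}. So there are three bangs. In the order HCH, $c_2$ first rises and then falls. If it ended at or below its initial value, every level crossed on the way up would be crossed again on the way down with a larger weight, and the integral in Eq.~\eqref{eq:balance} would be negative. Therefore HCH implies $T_\fin>1$. Reversing the signs, CHC implies $T_\fin<1$. This completes the proof of Theorem~\ref{th:three}.

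\section{Optimal controls for four or more variables}\label{sec:general}

We return to the general system~\eqref{eq:general}, with fixed bounds $\chi_{\min}<\chi_\ini<\chi_{\max}$. At the initial steady state, define
\begin{equation}\label{eq:Abq}
A=\partial_{\bm c}\bm f,\qquad \bm b=\partial_T\bm f,\qquad \bm q=\tfrac12\partial_T^2\bm f .
\end{equation}
We assume Kalman's condition:
\begin{equation}\label{eq:kalman}
\bm b,\ A\bm b,\ \ldots,\ A^{n-2}\bm b\ \text{ form a basis of }\mathbb R^{n-1}.
\end{equation}
Let $\ell$ be the linear form with $\ell A^k\bm b=\delta_{k,n-2}$ for $0\leq k\leq n-2$, and put
\begin{equation}
\beta=\ell\bm q,\qquad\gamma=\ell A\bm q,\qquad\Delta=\ell(\bm c_\fin-\bm c_\ini).
\end{equation}
We show below that $\Delta$ parametrises the nearby steady states, and that
\begin{equation}\label{eq:step}
T_\fin-T_\ini=\det(-A)\,\Delta+O(\Delta^2).
\end{equation}

There are two cases, each with its own integer $j\geq2$ and constant $\Lambda$:
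\begin{equation}\label{eq:cases}
\begin{aligned}
&\text{Case I:}&& n\geq4,\quad\beta\Delta<0; && j=n-2,\quad\Lambda=2\beta.\\
&\text{Case II:}&& n\geq5,\quad\beta\Delta>0,\quad\gamma\neq0;\qquad && j=n-3,\quad\Lambda=\gamma.
\end{aligned}
\end{equation}
The \emph{rank conditions} are Eq.~\eqref{eq:kalman}, $\beta\neq0$ and, for $n\geq5$, $\gamma\neq0$. They exclude only a proper algebraic subset of the triples $(A,\bm b,\bm q)$.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and the norm of $L^2(0,1)$, in the scaled time $\tau=t/\tf$. With $P_k$ the Legendre polynomials, let
\begin{equation}
L_k(\tau)=\frac{k!}{(2k)!}P_k(1-2\tau),\qquad
N_k=\|L_k\|^2=\frac{(k!)^2}{(2k+1)[(2k)!]^2},\qquad W_*=-\frac{L_j}{\Lambda}.
\end{equation}
The $L_k$ are orthogonal, do not vanish at $\tau=0,1$, and have leading term $(1-\tau)^k/k!$.

\begin{theorem}\label{th:main}
Assume Eq.~\eqref{eq:kalman}. In cases I and II, the following holds for all sufficiently small $|\Delta|>0$. The asymptotic relations refer to $\Delta\to0$.

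(a) There is a unique optimal connection. Its duration satisfies
\begin{equation}\label{eq:tmin}
\tf\sim\left(\frac{\Lambda^2|\Delta|}{|\beta|N_j}\right)^{1/(2j+1)}.
\end{equation}

(b) It consists of a bang, a singular arc, and another bang. Uniformly on the singular arc,
\begin{equation}\label{eq:profile}
\chi(t)=\chi_\ini+o(1),\qquad T(t)=T_\ini+\tf^{\,j}\left[W_*(t/\tf)+o(1)\right].
\end{equation}
The drivings $\chi_1,\chi_2\in\{\chi_{\min},\chi_{\max}\}$ and the lengths $t_1,t_2>0$ of the first and last bangs satisfy
\begin{equation}\label{eq:bangs}
(\chi_1-\chi_\ini)\,t_1\sim\tf^{\,j}W_*(0),\qquad(\chi_2-\chi_\ini)\,t_2\sim-\tf^{\,j}W_*(1).
\end{equation}

(c) Any connection that consists of $K$ bangs lasts at least $C_0K^{-1/(j-1)}$, where $C_0>0$ depends on neither $K$ nor $\Delta$.
\end{theorem}

We prove this in the next four subsections. The constants $C$, and those implied by $O(\cdot)$, depend only on the system and on the bounds.

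\subsection{Normal form and lower bounds on the connecting time}

We use the control $u=\chi-\chi_\ini$ and the variables
\begin{equation}
w=T-T_\ini+\ell A^{n-1}(\bm c-\bm c_\ini),\qquad z_k=\ell A^{n-2-k}(\bm c-\bm c_\ini),\quad 0\leq k\leq n-2 .
\end{equation}
These are coordinates, because the matrix $(\ell A^{n-2-k}A^i\bm b)_{k,i}$ is triangular with unit diagonal. With the convention $z_{-1}=w$, the evolution equations read
\begin{equation}\label{eq:normal}
\dot w=u+g(w,\bm z),\qquad \dot z_k=z_{k-1}+r_k(w,\bm z),\qquad
r_k=q_kw^2+O\left(|w|^3+|w||\bm z|+|\bm z|^2\right).
\end{equation}
Here $g$ and the $r_k$ are smooth, $g(0)=0$, and $q_k=\ell A^{n-2-k}\bm q$. In particular, $q_{n-2}=\beta$ and $q_{n-3}=\gamma$.

Steady states solve $z_{k-1}+r_k=0$. By the implicit function theorem, those near the origin form a curve on which $z_{n-2}=\Delta$ and all the other coordinates are $O(\Delta^2)$. Expanding $A^{n-1}$ by the Cayley--Hamilton theorem in the definition of $w$ gives Eq.~\eqref{eq:step}.

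Consider any protocol of small duration $\tf$. The state remains $O(\tf)$. Since $|\dot{\bm z}|\leq C(|w|+|\bm z|)$, Gr\"onwall's lemma gives
\begin{equation}\label{eq:zbound}
\max|\bm z|\leq C\tf\|w\|,\qquad\text{and hence}\qquad\int_0^{\tf}dt\,|r_k-q_kw^2|\leq C\tf^2\|w\|^2 .
\end{equation}
Repeated integration of Eq.~\eqref{eq:normal} then yields
\begin{equation}
z_k(\tf)=\tf^{k+1}\big(w,(1-\tau)^k/k!\big)+[q_k+O(\tf)]\,\tf\|w\|^2 .
\end{equation}
Write $L_k=\sum_{i\leq k}e_{ki}(1-\tau)^i/i!$, with $e_{kk}=1$. Then
\begin{equation}\label{eq:Z}
Z_k\equiv\sum_{i\leq k}e_{ki}\tf^{k-i}z_i(\tf)=\tf^{k+1}(w,L_k)+[q_k+O(\tf)]\,\tf\|w\|^2 .
\end{equation}
The protocol is a connection if and only if $w(\tf)$ and the $Z_k$ take their target values. These values are
\begin{equation}\label{eq:target}
w_\fin=O(\Delta^2),\qquad Z_{k,\fin}=\delta_{k,n-2}\Delta+O(\Delta^2).
\end{equation}

For a connection, the equation with $k=n-2$ gives $|\Delta|\leq C\tf\|w\|$. The terms $O(\Delta^2)$ can thus be absorbed in the error of Eq.~\eqref{eq:Z}. Setting $w=\tf^{\,j}W(\tau)$, we get
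\begin{equation}\label{eq:scaled}
\tf^{k-j}(W,L_k)+[q_k+O(\tf)]\|W\|^2=\delta_{k,n-2}\,\frac{\Delta}{\tf^{2j+1}} .
\end{equation}
For $k=j$, the right-hand side has the sign opposite to $q_j$ in case I, and vanishes in case II. In both cases $[|q_j|+O(\tf)]\|W\|^2\leq\|L_j\|\|W\|$, so $\|W\|=O(1)$.

In case I, Eq.~\eqref{eq:scaled} with $k=j$ now gives $\Delta/\tf^{2j+1}=\beta[\|W\|^2-2(W,W_*)]+O(\tf)$. In case II, the choice $k=j$ gives $\|W\|^2=(W,W_*)+O(\tf)$, and $k=j+1$ gives $\Delta/\tf^{2j+1}=\beta\|W\|^2+O(\tf)$. Either way, every short connection satisfies
\begin{equation}\label{eq:key}
\frac{|\Delta|}{|\beta|\,\tf^{2j+1}}=\|W_*\|^2-\|W-W_*\|^2+O(\tf).
\end{equation}

During a bang, $\dot w$ has a fixed sign and is bounded away from zero. A bang of length $l$ therefore contributes at least $l^3/C$ to $\int dt\,w^2=\tf^{2j+1}\|W\|^2$. The lengths of disjoint bangs in a short connection thus obey
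\begin{equation}\label{eq:cubes}
\sum_il_i^3\leq C\tf^{2j+1}.
\end{equation}
If $K$ bangs fill the whole interval, the sum is at least $\tf^3/K^2$, which gives $\tf\geq C_0K^{-1/(j-1)}$. After decreasing $C_0$, this bound also holds for the connections that are not short. Part (c) is proved.

\subsection{Minimum connecting time}

We now build a connection with $W$ close to $W_*$. Let $\rho_*=(|\beta|\|W_*\|^2)^{-1/(2j+1)}$. For $(\bm\theta,\rho)\in\mathbb R^{n-2}\times\mathbb R$ near $(0,\rho_*)$, set
\begin{equation}
\tf=\rho|\Delta|^{1/(2j+1)},\qquad W_{\bm\theta}=W_*+\sum_{k=0}^{n-3}\theta_kL_k,\qquad
w=\tf^{\,j}\,m(\tau)W_{\bm\theta}(\tau)+w_\fin\tau ,
\end{equation}
with the cut-off $m(\tau)=\min\{1,\tau/\sqrt{\tf},(1-\tau)/\sqrt{\tf}\}$. Then $w$ has the correct values at both ends. Solve Eq.~\eqref{eq:normal} for $\bm z$ with this $w$, and define $u=\dot w-g(w,\bm z)$. Since $u=O(\tf^{\,j-3/2})$ and $j\geq2$, this driving respects the bounds for small $|\Delta|$.

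It remains to solve the $n-1$ equations $Z_k-Z_{k,\fin}=0$. Divide the $k$th one by $\tf^{\,j+1+\min(k,j)}$. The resulting left-hand sides are continuous in $(\bm\theta,\rho)$. By Eqs.~\eqref{eq:Z} and \eqref{eq:target}, they converge uniformly, as $\Delta\to0$, to smooth functions of the form
\begin{equation}
\begin{aligned}
&N_k\theta_k, && k<j,\\
&(W_{\bm\theta},L_j)+\gamma\|W_{\bm\theta}\|^2=-N_j\theta_j+O(|\bm\theta|^2),\qquad && k=j\ \text{ in case II},\\
&\sgn(\Delta)\big(\rho_*^{-2j-1}-\rho^{-2j-1}\big)+O(|\bm\theta|), && k=n-2 .
\end{aligned}
\end{equation}
The limit map vanishes at $(0,\rho_*)$, and its Jacobian there is triangular and invertible. By the stability of the Brouwer degree, the exact equations have solutions that tend to $(0,\rho_*)$.

We have found connections with $\tf\sim\rho_*|\Delta|^{1/(2j+1)}$. Filippov's theorem then provides an optimal connection. Any optimal connection is at least as fast as these, so the left-hand side of Eq.~\eqref{eq:key} is at least $\|W_*\|^2-o(1)$. This proves Eq.~\eqref{eq:tmin}, and also shows that
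\begin{equation}\label{eq:L2}
\|W-W_*\|\to0
\end{equation}
for any choice of optimal connections.

\subsection{Emergence of the singular arc}

Take an optimal connection and a costate that satisfies Eq.~\eqref{eq:pmp}. In the new coordinates, $\Pi=\sigma(u+g)+\sum_k\psi_k(z_{k-1}+r_k)$, and
\begin{equation}\label{eq:costate}
-\dot\sigma=\psi_0+\sigma\partial_wg+\sum_i\psi_i\partial_wr_i,\qquad
-\dot\psi_k=\psi_{k+1}+\sigma\partial_{z_k}g+\sum_i\psi_i\partial_{z_k}r_i,
\end{equation}
with $\psi_{n-1}=0$. We normalise the costate to unit length at $\tf$. It then changes by $O(\tf)$ over the whole interval. Define
\begin{equation}
\eta=\tf^{\,j},\qquad S=\max|\sigma|,\qquad Q=\sum_kq_k\psi_k(\tf),\qquad
\Psi(\tau)=\sum_k\psi_k(\tf)\,\tf^k\frac{(1-\tau)^k}{k!}.
\end{equation}

\paragraph*{Size of the costate.} By Eq.~\eqref{eq:zbound}, $\bm z=O(\tf\eta)$. Since $\partial_{\bm z}r_i=O(|w|+|\bm z|)$, integrating the equations for the $\psi_k$ backwards gives $\psi_0=\Psi+O(\tf S+\tf\eta)$. Moreover, $\partial_wr_i=2q_iw+O(w^2+|\bm z|)$. Hence
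\begin{equation}\label{eq:sigmadot}
-\dot\sigma=\Psi+2Q\eta W+O\big(S+\tf\eta(1+|W|)\big).
\end{equation}

An interval without zeros of $\sigma$ is a bang. By Eq.~\eqref{eq:cubes} and $j\geq2$, its length is $O(\tf^{5/3})$. Every time is thus within $O(\tf^{5/3})$ of a zero, and the Cauchy--Schwarz inequality gives $S\leq C\tf^{4/3}\|\dot\sigma\|$.

Let $\varphi=\Psi+2Q\eta W_*$, which is a polynomial of degree at most $n-2$. All norms on such polynomials are equivalent, so an integration by parts gives
\begin{equation}
|(\dot\sigma,\varphi)|\leq C\frac{S}{\tf}\|\varphi\|\leq C\tf^{1/3}\|\dot\sigma\|\|\varphi\| .
\end{equation}
For small $\tf$, it follows that $\|\dot\sigma\|^2+\|\varphi\|^2\leq2\|\dot\sigma+\varphi\|^2$. On the other hand, Eqs.~\eqref{eq:L2} and \eqref{eq:sigmadot} give $\|\dot\sigma+\varphi\|\leq o(\eta)+o(1)\|\dot\sigma\|$. We conclude that
\begin{equation}\label{eq:small}
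\|\dot\sigma\|=o(\eta),\qquad\|\varphi\|=o(\eta),\qquad S=o(\eta).
\end{equation}

Comparing coefficients in $\Psi=(2Q/\Lambda)\eta L_j+o(\eta)$, we find $\psi_k=o(1)$ for $k<j$, and $\psi_j=2Q/\Lambda+o(1)$. In case II there is one more component. There, $Q=\gamma\psi_j+\beta\psi_{j+1}+o(1)$ gives $\psi_{j+1}=-Q/\beta+o(1)$. In both cases the whole costate is $O(|Q|)+o(1)$. Since it has unit length at $\tf$, $|Q|$ is bounded away from zero.

Equation~\eqref{eq:sigmadot} now becomes, uniformly in time,
\begin{equation}\label{eq:pointwise}
\dot\sigma=2Q\eta\left[W_*-W+o(1)(1+|W|)\right].
\end{equation}
As $W(0)=0$ and $W(1)=w_\fin/\eta=o(1)$, we have
\begin{equation}\label{eq:ends}
\dot\sigma(0)\sim2Q\eta W_*(0),\qquad\dot\sigma(\tf)\sim2Q\eta W_*(1).
\end{equation}

\paragraph*{Sign of $Q$.} The control does not appear in Eq.~\eqref{eq:costate}. Hence $\dot\sigma$ is Lipschitz, and $\ddot\sigma=a_0+a_1u$ almost everywhere. The coefficients $a_0$ and $a_1$ are smooth functions of the state and the costate, so they are uniformly Lipschitz in time. At $w=\bm z=0$ and $\sigma=\psi_0=\psi_1=0$, differentiating Eq.~\eqref{eq:costate} gives $\ddot\sigma=-2u\sum_kq_k\psi_k$. Because $j\geq2$, all of $w,\bm z,\sigma,\psi_0,\psi_1$ tend to zero, and therefore
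\begin{equation}\label{eq:a01}
a_0=o(1),\qquad a_1=-2Q+o(1).
\end{equation}

Let $u_-<0<u_+$ be the bounds of $u$. The functions $F_\pm=|a_0+a_1u_\pm|$ are bounded away from zero. Put $U=F_+\max(\sigma,0)+F_-\max(-\sigma,0)\geq0$. Equations~\eqref{eq:pmp} and \eqref{eq:a01} imply $\sigma\ddot\sigma=-\sgn(Q)\,U$. Let $t_a$ and $t_b$ be the first and last zeros of $\sigma$, so that $t_b-t_a\sim\tf$. Integrating by parts,
\begin{equation}\label{eq:virial}
\int_{t_a}^{t_b}dt\,\dot\sigma^2=\sgn(Q)\int_{t_a}^{t_b}dt\,U .
\end{equation}

Suppose that $Q>0$, and consider the Lipschitz function $E=\dot\sigma^2/2+U$. Where $\pm\sigma>0$, we have $\dot E=\dot F_\pm|\sigma|$. At almost every point where $\sigma=0$, we have $\dot\sigma=0$, and hence $E=\dot E=0$. Thus $|\dot E|\leq CE$ almost everywhere, and Eq.~\eqref{eq:ends} gives $E\geq\eta^2/C$ throughout. By Eq.~\eqref{eq:virial},
\begin{equation}
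\tf\|\dot\sigma\|^2\geq\int_{t_a}^{t_b}dt\,\dot\sigma^2=\frac23\int_{t_a}^{t_b}dt\,E\geq\frac{\tf\eta^2}{2C},
\end{equation}
which contradicts Eq.~\eqref{eq:small}. Therefore $Q<0$.

\paragraph*{The three pieces.} With $Q<0$, Eq.~\eqref{eq:virial} forces $\sigma\equiv0$ on $[t_a,t_b]$. This is the singular arc. On it, $u=-a_0/a_1=o(1)$, and $W=W_*+o(1)$ by Eq.~\eqref{eq:pointwise}. Since $T-T_\ini=w+O(\tf\eta)$, we obtain Eq.~\eqref{eq:profile}.

The derivative $\dot\sigma$ vanishes at $t_a$ and $t_b$, but not at $0$ and $\tf$. So $[0,t_a)$ and $(t_b,\tf]$ are non-empty, and each is a single bang. Integrating $\ddot\sigma=-2Qu+o(1)$ over them and using Eq.~\eqref{eq:ends} gives Eq.~\eqref{eq:bangs}. Part (b) is proved.

\subsection{Uniqueness}

Let $\bm y=(w,\bm z)$ be the optimal trajectory above, and let $\bm y+\delta\bm y$ be another one, with control $u+\delta u$. The function $\sigma\,\delta w+\bm\psi\cdot\delta\bm z$ vanishes at both ends. Integrating its derivative,
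\begin{equation}
0=\int_0^{\tf}dt\left[\sigma\,\delta u+\Pi(\bm y+\delta\bm y)-\Pi(\bm y)-\partial_{\bm y}\Pi(\bm y)\cdot\delta\bm y\right],
\end{equation}
where $\Pi$ is evaluated with the control and the costate of the first trajectory. By Eq.~\eqref{eq:pmp}, $\sigma\,\delta u\leq0$. On the segment between the two states, $\partial_w^2\Pi=2Q+o(1)$ and the other second derivatives are bounded. Gr\"onwall's lemma gives $|\delta\bm z|\leq C\tf\|\delta w\|$. Taylor's formula then yields
\begin{equation}
0\leq[Q+o(1)]\,\tf\|\delta w\|^2 .
\end{equation}
Since $Q$ is negative and bounded away from zero, $\delta w=0$. Hence $\delta\bm z=0$ and $\delta u=0$, which completes the proof of Theorem~\ref{th:main}.

\section{Prevalence of singular protocols in granular gases}\label{sec:rank}

A physical model need not be generic, so the rank conditions have to be checked.

\begin{theorem}\label{th:rank}
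Let $d=2$ or $d=3$. In each of the following systems, the rank conditions hold for all but finitely many $\alpha\in[0,1)$:

(a) the first $n$ equations of the Maxwell hierarchy~\eqref{eq:hierarchy}, for any fixed $n\geq4$ and any smooth positive $\nu(T)$;

(b) the Sonine closure for hard spheres with $n=4$, defined in Appendix~\ref{app:hs}.
\end{theorem}

In both systems, $A$, $\bm b$ and $\bm q$ are rational functions of $p=(1+\alpha)/2$. It is enough to show that the Kalman determinant, $\beta$ and, for $n\geq5$, $\gamma$ are not identically zero, and we may use unphysical values of $p$ to do so. Part (b) is proved in Appendix~\ref{app:hs}. Here we prove part (a), by expanding around $p=2$.

The factor $\nu(T)$ leaves $A$ and $\bm b$ unchanged and adds a multiple of $\bm b$ to $\bm q$. This changes neither $\beta$ nor $\gamma$, since $\ell\bm b=\ell A\bm b=0$. We therefore set $\nu=1$. Identify a vector $(y_2,\ldots,y_n)$ with $\sum_ky_kx^k$ modulo $x^{n+1}$, and let a subscript $k$ denote the coefficient of $x^k$. From Eq.~\eqref{eq:hierarchy},
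\begin{equation}\label{eq:Abq-maxwell}
Ax^k=-x^k\,\overline{\epsilon_k\Phi},\qquad\bm b=-x\,\overline{\epsilon_1(\Phi-1)},\qquad
2\bm q=x^2\,\overline{\epsilon_1^2\Phi}.
\end{equation}
The NESS is determined recursively by $c_1=1$ and $\overline{\Phi_k}=0$ for $k\geq2$. Its cumulants up to order $n$ are rational in $p$, and regular wherever $\lambda_2\cdots\lambda_n\neq0$.

\paragraph*{Values at $p=2$.} Here $\zeta=1$, $\xi=4\mu$ and $\epsilon_k=-\xi^k$. Put $\omega_k=\overline{\xi^k}=-\lambda_k>0$. Since $\Phi=M(\xi x)$, the steady solution is $M=1+x$. Consequently,
\begin{equation}
Ax^k=\omega_kx^k+\omega_{k+1}x^{k+1},\qquad\bm b=\omega_2x^2,\qquad2\bm q=\omega_2x^2+\omega_3x^3 .
\end{equation}
The polynomial $A^k\bm b$ has degree $k+2$ for $k\leq n-2$, so Kalman's condition holds. For any vector $\bm y$,
\begin{equation}\label{eq:ell}
\ell\bm y=\frac{y_n}{\omega_2\cdots\omega_n},\qquad\ell A\bm y=\frac{\omega_n(y_n+y_{n-1})}{\omega_2\cdots\omega_n}.
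\end{equation}

Now take $\bm y(p)=2\omega_2\bm q-A\bm b$, with the number $\omega_2$ held fixed. Near $p=2$, we have $2\omega_2\beta=\ell\bm y$ for $n\geq4$, and $2\omega_2\gamma=\ell A\bm y$ for $n\geq5$. Moreover, $\bm y(2)=0$. Denote $\partial_p$ at $p=2$ by a prime. In view of Eq.~\eqref{eq:ell}, it suffices to prove that $y_n'\neq0$ for $n\geq4$, and that $y_n'+y_{n-1}'\neq0$ for $n\geq5$.

\paragraph*{First derivatives.} Since $\zeta'=2\mu$,
\begin{equation}
\Phi'=M'(\xi x)+\xi'x+2\mu\,\frac{x(1+\xi x)}{1+x}.
\end{equation}
For $k\geq2$, the condition $\overline{\Phi_k'}=0$ fixes $M_k'$, and we get
\begin{equation}
\Phi_k'=(-1)^k\left[2\mu(\xi-1)-D\,\frac{\xi^k}{\omega_k}\right],\qquad
D=2\,\overline{\mu(\xi-1)}=\frac{2(10-d)}{d(d+2)}\neq0 .
\end{equation}
Recall that $\Phi_k=0$ at $p=2$ for $k\geq2$. For $k\geq4$, Eq.~\eqref{eq:Abq-maxwell} then shows that $(2\omega_2\bm q')_k$ and $(A'\bm b)_k$ both equal $\omega_2\overline{\xi^2\Phi'_{k-2}}$, so they cancel in $y'_k$. Also, $b_k'=\overline{\xi\Phi_{k-1}'}$ for $k\geq3$. Using Eq.~\eqref{eq:mu}, we obtain for $k\geq4$
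\begin{equation}
y_k'=-\omega_k(b_k'+b_{k-1}')
=(-1)^{k+1}D\,\omega_k\left(\frac{\omega_k}{\omega_{k-1}}-\frac{\omega_{k-1}}{\omega_{k-2}}\right)
=\frac{(-1)^{k+1}\,8(d-1)D\,\omega_k}{(2k+d-2)(2k+d-4)}\neq0 .
\end{equation}
Finally, for $n\geq5$ and $d=2,3$,
\begin{equation}
\left|\frac{y_n'}{y_{n-1}'}\right|=\frac{4(2n-1)}{2n+d-2}\cdot\frac{2n+d-6}{2n+d-2}\geq\frac{36}{11}\cdot\frac35>1 .
\end{equation}
Thus $y_n'+y_{n-1}'\neq0$, and part (a) is proved.

\paragraph*{An example.} For the Maxwell gas, $\det(-A)=\lambda_2\cdots\lambda_n>0$, so $\Delta$ has the sign of $T_\fin-1$. Take $d=2$, $\alpha=0$ and $n=4$. Evaluating Eq.~\eqref{eq:Abq-maxwell} gives $\beta\simeq0.035$ and $\det(-A)\simeq0.215$. Case I is then a decrease of the temperature, and Eq.~\eqref{eq:tmin} reads $\tf\simeq3.4\,(1-T_\fin)^{1/5}$ as $T_\fin\to1^-$. The optimal protocol is a short cooling bang, a singular arc with an asymptotically parabolic temperature profile, and a short heating bang.

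\section{Discussion}\label{sec:discussion}

In the Maxwell gas with constant collision rate, the rule of Ref.~\cite{prados} holds for three cumulants and steps of any size. The bound $\chi\geq0$ plays an essential part in the proof, since it makes $\Gamma$ positive and so excludes singular arcs. In the same gas, for $d=2,3$ and each $n\geq4$, the rule fails for all but finitely many $\alpha$. Three is thus the largest number of cumulants for which it holds without restriction. The failure is not peculiar to Maxwell molecules, as the hard-sphere closure with four variables shows.

The mechanism can be read from Eq.~\eqref{eq:Z}. A temperature excursion of size $w$ moves the $k$th coordinate by an amount of order $w\tf^{k+1}$ through the linear terms. Through the quadratic term, it moves that coordinate by an amount of order $w^2\tf$, with a sign that the control cannot choose. A fixed number of bangs produces $w$ of order $\tf$, and the quadratic term then dominates for $k\geq2$. When this drift points the wrong way, a fast connection has to keep the excursion small. The optimal driving therefore stays away from its bounds almost all the time, which explains why they do not appear in Eq.~\eqref{eq:tmin}. There is no conflict with linear response~\cite{ruiz}, where the allowed interval of drivings is itself small. Here that interval stays fixed while the step tends to zero.

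Several questions remain open. Theorem~\ref{th:main} does not cover $n=4$ with $\beta\Delta>0$. We have not estimated how small the step must be, and the threshold may be very low in practice. Nor have we located the exceptional values of $\alpha$ in Theorem~\ref{th:rank}, if there are any. Finally, Theorem~\ref{th:three} relies on a constant collision rate, and we do not know whether it extends to $\nu\propto\sqrt T$ or to hard spheres.

\appendix

\section{Inequalities for the collisional coefficients}\label{app:ineq}

We have $\xi,\zeta\geq0$ and $\epsilon_1=1-\xi-\zeta=2p(1-p)\mu\in[0,1/2]$. Hence $\epsilon_k\geq\epsilon_1>0$ for $\mu>0$. The first three inequalities in Eq.~\eqref{eq:ineq} hold before averaging:
\begin{align}
2\epsilon_2-\epsilon_1-\epsilon_3&=\xi(1-\xi)^2+\zeta(1-\zeta)^2\geq0,\\
3\epsilon_2-2\epsilon_3&=s(1-\xi)-s(\zeta)\geq0,\\
\epsilon_3-\epsilon_1&=\xi(1-\xi^2)+\zeta(1-\zeta^2)\geq(\xi+\zeta)\epsilon_2\geq\epsilon_2/2 .
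\end{align}
In the second line, $s(y)=3y^2-2y^3$, which increases on $[0,1]$ and satisfies $s(y)+s(1-y)=1$.

For the last inequality, note that $\epsilon_2=2p(2-p)\,\mu(1-\mu)+\epsilon_2|_{\mu=1}\,\mu^2$, with non-negative coefficients. By Eq.~\eqref{eq:mu}, the mean of $\mu$ is $3/(d+4)$ under the weight $\mu(1-\mu)$, and $5/(d+4)$ under the weight $\mu^2$. Therefore
\begin{equation}
\frac{B_2}{\lambda_2}\geq2p(1-p)\,\frac{3}{d+4}=\frac35\,\frac{B_3}{B_1}.
\end{equation}

\section{Hard spheres in a Sonine approximation}\label{app:hs}

For hard spheres, the collision~\eqref{eq:collision} occurs at a rate proportional to $|X|$, where $X=(\bm v-\bm v_*)\cdot\hat{\bm n}$. Write $\partial_tM=\chi xM+\mathcal I$, with $\mathcal I=\sum_{k\geq1}\mathcal I_kx^k$ the collisional term. Keeping the Sonine coefficients $a_2$, $a_3$ and $a_4$ amounts to the ansatz
\begin{equation}
M=e^{Tx}\Big[1+\sum_{k=2}^4s_k(4x)^k\Big],\qquad s_k=\frac{(-T/4)^k}{k!}\,a_k .
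\end{equation}
Matching powers up to $x^4$ gives
\begin{equation}\label{eq:closure}
\dot T=\chi+\mathcal I_1,\qquad
\sum_{k=2}^4\dot s_k(4x)^k=e^{-Tx}\left(\mathcal I-\mathcal I_1xM\right)\pmod{x^5}.
\end{equation}
Our closure discards the terms of the right-hand sides that are non-linear in the $s_k$. It has the form~\eqref{eq:general}. Linear closures are customary~\cite{noije,santos}; their variants differ by terms quadratic in the $a_k$, and we treat only this one.

Let $\mathcal I(T_1,T_2)$ be the collisional term when $\bm v$ and $\bm v_*$ are Maxwellian, with temperatures $T_1$ and $T_2$. Since $x^ke^{Tx}=\partial_T^ke^{Tx}$, the linearised term is
\begin{equation}\label{eq:linearised}
\mathcal I=\Big[1+\sum_{k=2}^44^ks_k\left(\partial_{T_1}^k+\partial_{T_2}^k\right)\Big]\mathcal I(T_1,T_2)\Big|_{T_1=T_2=T}.
\end{equation}
Its coefficients are polynomials in $p$ that vanish at $p=0$. We absorb one factor $p$ in the unit of time, which does not affect the rank conditions, and evaluate the resulting equations at $p=0$.

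There, $\mathcal I(T_1,T_2)$ is proportional to $-\overline{(\bm k\cdot\hat{\bm n})\langle X|X|e^{\bm k\cdot\bm v}\rangle}$. The weight $e^{\bm k\cdot\bm v}$ has total mass $e^{T_1x}$, and it makes $X$ Gaussian with mean $X_0=T_1\bm k\cdot\hat{\bm n}$ and variance $\Sigma=T_1+T_2$. For such a variable, the mean of $X|X|$ is $(8\Sigma/\pi)^{1/2}X_0\,{}_1F_1(-\tfrac12;\tfrac32;-X_0^2/2\Sigma)$. Averaging over $\hat{\bm n}$ and dropping a constant factor,
\begin{equation}
\mathcal I(T_1,T_2)=-e^{T_1x}\sum_{k\geq1}\phi_k(4x)^k\,T_1^{2k-1}\Big(\frac{\Sigma}{2}\Big)^{3/2-k},
\end{equation}
where
\begin{equation}
\phi_1=1,\quad\phi_2=\frac1{8(d+2)},\quad\phi_3=\frac{-1}{128(d+2)(d+4)},\quad\phi_4=\frac1{1024(d+2)(d+4)(d+6)}.
\end{equation}
Equations~\eqref{eq:closure} and \eqref{eq:linearised} then give $\dot s_k=-T^{k+1/2}\big(\phi_k+\sum_{i=2}^4G_{ki}s_iT^{-i}\big)$, with
\begin{equation}
G=\begin{pmatrix}
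78\phi_2+10&174\phi_2+21&-318\phi_2-36\\
230\phi_3+22\phi_2&1650\phi_3+225\phi_2+15&6930\phi_3+756\phi_2+42\\
462\phi_4+34\phi_3+\phi_2\ &\ 5670\phi_4+645\phi_3+33\phi_2\ &\ 59010\phi_4+7020\phi_3+450\phi_2+20
\end{pmatrix}.
\end{equation}
Let $J=\operatorname{diag}(2,3,4)$ and $\bm\phi=(\phi_2,\phi_3,\phi_4)$. At the steady state with $T=1$,
\begin{equation}
G\bm s=-\bm\phi,\qquad A=-G,\qquad\bm b=GJ\bm s,\qquad2\bm q=2J\bm b-GJ^2\bm s .
\end{equation}

We need $\det G$, $\det(\bm b,G\bm b,G^2\bm b)$ and $\det(\bm b,G\bm b,2\bm q)$ to be non-zero. The denominators of the $\phi_k$ are prime to $11$, so we may compute modulo $11$:
\begin{equation}
\begin{array}{c|cc}
&d=2&d=3\\ \hline
\bm\phi&(10,7,9)&(8,7,8)\\
\text{rows of }G&\ (9,1,7),\,(4,10,1),\,(6,6,1)\ &\ (7,5,5),\,(4,0,7),\,(4,1,8)\\
\det G&6&6\\
\bm s&(5,3,9)&(9,2,8)\\
\bm b&(10,1,7)&(8,10,4)\\
G\bm b&(8,2,7)&(5,5,8)\\
G^2\bm b&(2,4,1)&(1,10,1)\\
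2\bm q&(2,7,4)&(7,10,1)\\
\det(\bm b,G\bm b,G^2\bm b)&8&6\\
\det(\bm b,G\bm b,2\bm q)&2&3
\end{array}
\end{equation}
All three determinants are non-zero at $p=0$. As rational functions of $p$, they have finitely many zeros and poles. For every other value of $p$, the steady state with $T=1$ exists and is unique, Kalman's condition holds, and $\beta=\det(\bm b,A\bm b,\bm q)/\det(\bm b,A\bm b,A^2\bm b)\neq0$. This proves Theorem~\ref{th:rank}(b).

\end{document}
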